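# Experiments with Conserved Supply: A Diffusive Barrier and Its Removal by Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ride-sharing market, a treatment relocates cars without creating or destroying them, so its interference spreads instead of dying out. We study this in a fluid model with $N$ zones, $T$ periods, and a fixed, known, symmetric routing matrix. The response functions are unknown and Lipschitz, may differ in every zone and period, and have departure slopes bounded away from 0 and 1. On a $D$-dimensional torus of side $L$, for a treatment of strength $\delta$, we show that the minimax mean squared error over all designs and estimators is $\min\{\delta^2,\ T^{D/2}/N,\ L^2/T\}$ up to logarithms. Thus when $T$ is comparable to $L^2$, no experiment is uniformly consistent, however large the city. The barrier disappears if the platform can *replay* each zone and period at other supply levels, under only the arm it actually received. With such logs, a switchback that treats a vanishing fraction of periods has error $O(T^{-\gamma})$, where $\gamma>0$ does not depend on the network or its mixing time. If the responses are also smooth and the departure slopes vary little enough, a replay version of the Differences-in-Neighbors estimator has error $O(\delta^2+(NT)^{-1/2})$ under Bernoulli randomization.

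## 1 Introduction

Ride-sharing and delivery platforms run experiments to estimate a global *average treatment effect* (ATE): the change in outcomes if a policy were applied in every zone and period instead of in none. The experimental units compete for one fleet. A price change that keeps a car in one zone withholds it from a second zone, which then sends fewer cars to a third.

The usual remedies assume that this interference is local. Clustered designs randomize blocks of space and time. The Differences-in-Neighbors (DN) estimator of Peng, Ye and Zheng [1] credits each treatment with the outcomes of nearby units, and has second-order bias when interference is smooth and confined to those units. In their ride-sharing simulation, Peng, Ye and Zheng note that interference is not actually confined. They truncate it at ten minutes and two kilometers, and treat this window as a tuning parameter. They also find that the bias of difference-in-means stays above 70% at every switchback duration they try.

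This leaves two questions. Can some choice of clusters, window, or estimator be justified when supply is conserved? If not, what else must the platform measure? We answer both in a fluid model of a circulating fleet.

### 1.1 Contributions

All results concern the model of Section 2. Routing is fixed, known and symmetric, responses are Lipschitz, and departure slopes are bounded away from 0 and 1. Only the treatment is random.

**1. Windows do not localize interference.** In a homogeneous example, the bias of DN with radius $R$ and duration $H$ is proportional to the probability that a car ends up farther than $R$ away after $H$ periods. Enlarging the window in both directions need not reduce it.

**2. A barrier for every design.** On a torus, the minimax squared error is $\min\{\delta^2,1/m\}$ up to logarithms, where $m=\max\{N/T^{D/2},\,T/L^2\}$. The lower bound covers adaptive designs and estimators that see all supply levels and flows. In the worst case, clustering jointly in space and time gains at most a logarithmic factor over the better of clustering in space alone and in time alone. At $T=L^2$, the whole experiment is worth a constant number of observations.

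**3. Consistency without mixing.** With replay logs, a sparse multiscale switchback estimates the ATE at a polynomial rate in $T$, uniformly over networks. The treatment need not be weak, and the responses need not be differentiable.

**4. Second-order accuracy without a window.** Replay also provides a control variate for untruncated DN. If responses are smooth and the variation in departure slopes is below an absolute constant, the error is $O(\delta^2+(NT)^{-1/2})$ on every network.

The model omits travel times, asymmetric flows, and effects of treatment on destinations, so it does not contain the simulator of [1]. The exponent in the third result is small, and we do not claim that it is optimal.

### 1.2 Related literature

**Spatio-temporal designs.** The closest positive result is due to Jia, Kallus and Yu [2]. On graphs that cluster well, they obtain squared error $\tilde O(1/(NT))$ when each unit has its own rapidly mixing state, driven by its neighbors' treatments. Theorem 1 shows that this rate fails once the states are coupled through conserved supply. Our upper bound in that theorem uses familiar designs: spatial clusters with exposure weighting [3, 4], and switchbacks with burn-in [5, 6].

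**Minimax theory.** Recent work studies minimax risk under neighborhood interference [7, 8, 9]. Here a unit can affect the entire city, so our lower bound must come from the dynamics instead of an interference graph.

**Marketplace corrections.** Differences-in-Qs [10] and DN [1] estimate a first-order expansion of the ATE, with guarantees that depend on a mixing time or a degree. Equilibrium methods use random price or payment perturbations [11, 12]. Bright, Delarue and Lobel [13] use shadow prices in matching markets, which is the nearest precedent for Section 5. In our setting there are as many supply variables as experimental units. For fluid models of circulating fleets, see [14].

**Techniques.** Writing a nonlinear diffusion as a contraction around a linear one is a classical device [15]. Section 4 adapts the telescoping idea of multilevel Picard iteration [16]. The control variate in Section 5 is a difference reward in the sense of Wolpert and Tumer [17].

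## 2 Problem Formulation

### 2.1 Experimentation with conserved supply

A *cell* $c=(x,t)$ consists of a zone $x\in[N]$ and a period $t\in[T]$. There are $n=NT$ cells. Cell $c$ has treatment $z_c\in\{0,1\}$ and supply $u_c\in\mathbb R$. It produces $\varphi_c(z_c,u_c)$ departures and an outcome $Y_c=r_c(z_c,u_c)$.

Departing cars are routed by a known symmetric stochastic matrix $P$. Collecting the zones of each period into vectors,
$$u_{t+1}=u_t-\varphi_t+P\varphi_t+e_t. \tag{1}$$
The initial supply $u_1$ and the shocks $e_t$ are arbitrary and fixed. Total supply therefore does not depend on $z$. The target is
$${\rm ATE}=\frac1n\sum_c\big(Y_c(\vec 1)-Y_c(\vec 0)\big).$$

A design chooses each period's treatments using independent randomness and, possibly, data from earlier periods. We consider two kinds of data.

- **Ordinary logs** record the treatment, supply, departures and outcome of every cell.
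- **Replay logs** also record the functions $\varphi_c(z_c,\cdot)$ and $r_c(z_c,\cdot)$, for the assigned arm only.

Replay models a platform that stores a cell's requests and can rerun its own dispatch rule with a different number of cars. It does not reveal the requests that the other arm would have generated.

### 2.2 Outcome model

Write $\varphi_c(a,u)=\tfrac12\big(u-h_c(a,u)\big)$, and fix $\kappa\in[0,1)$ and $\delta\in(0,1]$.

**Assumption 1 (Regular responses).** For every cell $c$ and arm $a$:

1. $|h_c(a,\cdot)|\le1$, $h_c(a,\cdot)$ is $\kappa$-Lipschitz, and $r_c(a,\cdot)$ is $1$-Lipschitz.
2. $|h_c(1,\cdot)-h_c(0,\cdot)|\le\delta$ and $|r_c(1,\cdot)-r_c(0,\cdot)|\le\delta$.

In addition, $\frac1n\sum_cY_c(\vec0)^2\le1$.

Thus an extra car yields between $(1-\kappa)/2$ and $(1+\kappa)/2$ extra departures. No relation between the responses of different cells is assumed. Our upper bounds do not need the physical constraints $0\le\varphi_c\le u_c$, and our hard instances satisfy them when the initial supply is large.

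Let $A=(I+P)/2$, $K_i=(I-A)A^{i-1}$, and $y_c=h_c(z_c,u_c)$. Then (1) reads $u_{t+1}=Au_t+(I-A)y_t+e_t$, so
$$u=\bar u+Sy,\qquad (Sy)_t=\sum_{s<t}K_{t-s}\,y_s. \tag{2}$$
The array $\bar u$ does not depend on $z$. It can be recovered from ordinary logs, since $y=u-2\varphi$.

Norms are unnormalized and Euclidean unless marked otherwise. Constants $C$ and $c_0>0$ may change from line to line. They depend only on $\kappa$ and, on the torus, on $D$.

**Lemma 1.** *Under Assumption 1:*

1. $\|S\|\le1$.
2. $\sum_{i\ge1}i\|K_iv\|^2\le\|v\|^2$ *for all* $v\in\mathbb R^N$.
3. *If $z$ and $z'$ differ in $k$ cells, then $\|Y(z)-Y(z')\|\le C\delta\sqrt k$. In particular, $|{\rm ATE}|\le C\delta$ and $\|Y(z)\|\le C\sqrt n$.*

*Proof.* The eigenvalues $\lambda$ of $I-A$ lie in $[0,1]$. On each eigenspace, $S$ convolves in time with $\lambda(1-\lambda)^{i-1}$, a nonnegative kernel of mass at most one. This proves the first claim. The second follows from $\sum_i i\lambda^2(1-\lambda)^{2i-2}=(2-\lambda)^{-2}\le1$ for $\lambda>0$. For the third, (2) shows that $v=u(z)-u(z')$ satisfies $\|v\|\le\kappa\|v\|+\delta\sqrt k$. Moreover, $\|Y(z)-Y(z')\|\le\|v\|+\delta\sqrt k$. ∎

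## 3 The Diffusive Barrier

In this section the zones form the torus $\mathbb Z_L^D$ with $L\ge3$, so $N=L^D$. The matrix $P$ is the simple random walk, and distances between zones are in the sup norm. Set
$$\tau=\min\{T,L^2\},\qquad m=\frac{n}{\tau^{1+D/2}}=\max\Big\{\frac{N}{T^{D/2}},\ \frac{T}{L^2}\Big\}.$$
Roughly, $m$ counts the boxes of width $\sqrt\tau$ and duration $\tau$ that fit in the experiment.

### 3.1 Summary of Guarantees

| Logs | Procedure | Worst-case root mean squared error | Scope |
|---|---|---|---|
| Ordinary | Any | $\Omega(\min\{\delta,m^{-1/2}\})$ | Torus |
| Ordinary | Spatial clusters or city-wide switchback | $\tilde O(m^{-1/2})$ | Torus |
| Replay | Sparse switchback | $O(T^{-\gamma})$ | Any symmetric $P$ |
| Replay | Bernoulli design with DN | $O(\delta^2+n^{-1/2})$ | Any symmetric $P$, with Assumption 2 |

*Table 1. Guarantees under Assumption 1.*

### 3.2 Bias of windows and clusters

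Let $\sigma_c=2z_c-1$. Under fair Bernoulli randomization, the windowed DN estimator of [1] is
$$\frac2n\sum_c\sigma_c\sum_{c'\in\mathcal W(c)}Y_{c'},$$
where $\mathcal W(x,t)$ contains the cells within distance $R$ of $x$ in periods $t,\dots,t+H$.

Consider $h_c(a,u)=\delta a$ and $r_c(a,u)=u-u_*$, with constant initial supply $u_*$ and no shocks. Then $Y=\delta Sz$. Since $\sum_{i\le H}K_i=I-A^H$, the ATE is zero. Let $W$ be the walk with transition matrix $A$, started at the origin. The same identity shows that windowed DN has expectation
$$\frac\delta T\sum_{t=1}^T\Pr\big(|W_{\min\{H,T-t\}}|>R\big).$$
For $T\gg H$ and $L\gg R\ge 1$, this is nearly $0$ if $H\ll R^2$ and nearly $\delta$ if $H\gg R^2$. The bias is determined by the shape of the window.

Fixed spatial clusters behave similarly. With $k$ equal clusters assigned by fair coins, the difference-in-means estimator $\frac2n\sum_c\sigma_cY_c$ has expectation $\delta$ times the average probability that the walk is outside its starting cluster. As $T\to\infty$ this tends to $\delta(1-1/k)$, however large the clusters are.

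Wide, short windows handle this particular example. We next bound what any procedure can achieve on the whole class.

### 3.3 Minimax error

Let $\mathcal R$ be the infimum, over all designs and all estimators based on ordinary logs, of the worst-case mean squared error under Assumption 1.

**Theorem 1.** *On the torus,*
$$c_0\min\Big\{\delta^2,\frac1m\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{\delta^2,\frac{(\log n)^{\max\{1,D/2\}}}{m}\Big\}.$$
*Moreover, for every design and estimator there is a system with $|{\rm ATE}|\ge c_0\min\{\delta,m^{-1/2}\}$ on which the estimate fails to have the correct sign with probability at least $2/5$. In this system, $h$ does not depend on supply and $r$ is affine in supply.*

The ATE averages over the horizon, so the target changes with $T$. The rate worsens as $T$ approaches $L^2$, because the launch has time to move supply farther. It improves again once the city can be reset repeatedly.

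### 3.4 Proof of Theorem 1

The upper bound is proved in Appendix A.2. For the lower bound, we let the treatment act in one set of zones and let outcomes depend on supply in a distant set. Diffusion transmits only about $m$ independent signals between the two sets, and baseline outcomes can mask all of them.

Write $\|B\|_*$ for the sum of the singular values of $B$. Call a matrix indexed by cells *causal* if $B_{cc'}=0$ whenever $c'$ lies in a later period than $c$.

**Lemma 2.** *Let $B$ be causal with $\|B\|\le1$. Put $\nu=1+\|B\|_*$ and let $0<\beta\le\nu^{-1/2}/100$. There is a distribution of $\alpha$ on $\{\|\alpha\|^2\le n\}$ such that, under every design, the two laws of the data generated by $Y=\alpha\pm\beta Bz$ are within $0.12$ in total variation.*

*Proof.* Let $\Lambda=(BB^\top)^{1/2}+I/n$, which has trace $\nu$. First draw $\alpha\sim\mathcal N(0,\Sigma)$ with $\Sigma=n\Lambda/(100\nu)$. The singular value decomposition gives $\|B^\top\Lambda^{-1}B\|\le1$. Hence every assignment satisfies
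$$(Bz)^\top\Sigma^{-1}(Bz)\le100\nu.$$

Order the cells by time, and write $\Sigma=FF^\top$ with $F$ lower triangular. Condition on the design's random seed and on the outcomes preceding $c$. These determine $(F^{-1}Bz)_c$, because $B$ is causal. Under both signs, $Y_c$ is then Gaussian with variance $F_{cc}^2$, and the two means differ by $2\beta F_{cc}(F^{-1}Bz)_c$. By the chain rule, the Kullback–Leibler divergence is
$$2\beta^2\,\mathsf E\|F^{-1}Bz\|^2\le200\beta^2\nu\le0.02.$$
Pinsker's inequality bounds the total variation by $0.1$.

Finally, $\mathsf E\|\alpha\|^2=n/100$. Conditioning on $\|\alpha\|^2\le n$ therefore changes each law by at most $0.01$. ∎

**Lemma 3.** *There is $\tau_0=\tau_0(D)$ with the following property. If $\tau\ge\tau_0$, there are functions $p,g$ from zones to $[0,1]$ such that $B={\rm diag}(g)\,S\,{\rm diag}(p)$ satisfies*
$$|\vec1^{\,\top}B\vec1|\ge c_0n,\qquad\|B\|_*\le Cm.$$

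The proof is in Appendix A.1. Suppose that $\tau\ge\tau_0$. Take this $B$ and set $\beta=\min\{\delta,\nu^{-1/2}/100\}$. Use constant initial supply $u_*$, no shocks, and
$$h_{x,t}(a,u)=\delta a\,p_x,\qquad r_{x,t}(a,u)=\alpha_{x,t}\pm\frac\beta\delta\,g_x(u-u_*).$$
Assumption 1 holds, and (2) gives $Y=\alpha\pm\beta Bz$. Supply and departures are the same functions of $z$ under both signs, so they add no information.

The two values of the ATE are $\pm\beta\,\vec1^{\,\top}B\vec1/n$. Their magnitude is at least $c_0\min\{\delta,m^{-1/2}\}$. By Lemma 2, the two probabilities of missing the sign sum to at least $0.88$. Some sign and some $\alpha$ therefore give failure probability at least $2/5$. On failure the error is at least $|{\rm ATE}|$, which yields the lower bound.

If $\tau<\tau_0$, then $m\ge c_0n$. We apply the same argument with $B=I$ and
$$h_c\equiv0,\qquad r_c(a,u)=\alpha_c\pm\beta a. \tag{3}$$
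This completes the lower bound. ∎

## 4 Switchbacks with Replay

From here on, $P$ is any symmetric stochastic matrix.

Replay does not let us simulate a launch directly, since the treated responses of all control cells are missing. Filling the gaps with inverse propensity weights adds noise to the simulated supply, and nonlinear responses turn that noise into bias. Our design controls this noise by sampling the recent past densely and the distant past sparsely, at several levels of accuracy.

Set
$$\rho=\frac{1+\kappa}2,\qquad M=\frac{64}{(1-\kappa)^2},\qquad k=\Big\lfloor\frac{\log T}{8\log(9M)}\Big\rfloor,\qquad J=\lceil\sqrt T\rceil.$$

**The design.** Draw $t_1,\dots,t_J$ uniformly from $[T]$, and labels $U^l_s$ uniformly from $[0,1]$ for $0\le l<k$ and $s\in[T]$. All draws are independent. For $l<j$, let $\pi_{jl}(i)=\min\{1,M^{j-l}/i\}$. Put $Q_k=\{t_1,\dots,t_J\}$ and, for $l=k-1,\dots,0$,
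$$Q_l=\bigcup_{j>l}\Big(Q_j\cup\big\{s:\ U_s^l\le\pi_{jl}(t-s)\text{ for some }t\in Q_j\text{ with }t>s\big\}\Big).$$
Treat the whole city in the periods of $Q_0$, and assign control in all other periods.

**The estimator.** Define sparse versions of $S$ by
$$(S^{jl}v)_t=\sum_{s<t}\frac{\mathbf 1\{U^l_s\le\pi_{jl}(t-s)\}}{\pi_{jl}(t-s)}\,K_{t-s}v_s.$$
Starting from $y^{-1}=0$, define for $j=0,\dots,k$
$$\hat u^j=\bar u+\sum_{l=0}^{j-1}S^{jl}(y^l-y^{l-1}),\qquad y^j_c=h_c(1,\hat u_c^j).$$
The estimate is
$$\widehat{\rm ATE}_{\rm SW}=\frac1{JN}\sum_{i=1}^J\sum_x r_{x,t_i}\big(1,\hat u^k_{x,t_i}\big)-\frac1n\sum_cY_c.$$

The arrays $\hat u^j$ and $y^j$ are defined in all periods for the analysis, but are needed only in the periods of $Q_j$. There they can be computed from the logs, by induction on $j$. Indeed, for $t\in Q_j$, the formula for $\hat u^j_t$ uses $y_s^l$ and $y_s^{l-1}$ only at $s\in Q_l$. The sets are nested, with $Q_k\subseteq\dots\subseteq Q_0$, and every period of $Q_0$ is treated.

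**Theorem 2.** *Suppose that Assumption 1 holds and replay logs are available. For every $N$, $T$ and symmetric stochastic $P$,*
$$\Big(\mathsf E\big(\widehat{\rm ATE}_{\rm SW}-{\rm ATE}\big)^2\Big)^{1/2}\le C\,T^{-\gamma},\qquad\gamma=\frac{\log(1/\rho)}{8\log(9M)}.$$
*The expected number of treated periods is at most $3T^{7/8}$. Both $C$ and $\gamma$ depend only on $\kappa$.*

On a torus with $T=L^2$ and fixed $\delta$, this error vanishes polynomially, while the minimax error with ordinary logs stays bounded away from zero.

*Proof.* **Accuracy of the recursion.** Fix an array $v$. For each $t$, the summands of $((S^{jl}-S)v)_t$ are independent and centered. Since $1/\pi_{jl}(i)-1\le i/M^{j-l}$, Lemma 1(2) gives
$$\mathsf E\|(S^{jl}-S)v\|^2\le M^{-(j-l)}\sum_s\sum_{i\ge1}i\|K_iv_s\|^2\le M^{-(j-l)}\|v\|^2. \tag{4}$$
The array $y^l-y^{l-1}$ depends only on labels of levels below $l$, so (4) applies to it conditionally.

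Let $u^*$ and $y^*$ be the arrays under global treatment, and put $\epsilon_j=(\mathsf E\|\hat u^j-u^*\|^2/n)^{1/2}$. We claim that $\epsilon_j\le\rho^j$. For $j=0$ this follows from $\|Sy^*\|\le\sqrt n$. For $j\ge1$,
$$\hat u^j-u^*=S(y^{j-1}-y^*)+\sum_{l<j}(S^{jl}-S)(y^l-y^{l-1}).$$
Assume the claim below $j$. Then $(\mathsf E\|y^l-y^{l-1}\|^2/n)^{1/2}$ is at most $1$ for $l=0$, and at most $\kappa(\rho^l+\rho^{l-1})\le2\rho^l$ for $1\le l<j$. By (4), and because $\rho\sqrt M\ge2$,
$$\epsilon_j\le\kappa\rho^{j-1}+2\sum_{l<j}M^{-(j-l)/2}\rho^l\le\rho^{j-1}\Big(\kappa+\frac4{\sqrt M}\Big)=\rho^j.$$

**Number of treated periods.** For $Q\subseteq[T]$, let $d(s,Q)=\min\{t-s:t\in Q,\ t\ge s\}$, with $\min\emptyset=\infty$. Define
$$\Psi(Q)=\sum_{s=1}^T\big(1+d(s,Q)\big)^{-1/2}.$$
This function is subadditive under unions. Summing over the gaps of $Q$ and applying Cauchy–Schwarz gives $|Q|\le\Psi(Q)\le2\sqrt{T|Q|}$.

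Suppose that $Q'$ is formed by adding each $s\notin Q$ with probability at most $M'/d(s,Q)$, where $M'\ge1$. If $d(s,Q)=i$ with $1\le i<\infty$, then
$$\big(1+d(s,Q')\big)^{-1/2}\le(1+i/2)^{-1/2}+\sum_{0\le b<i/2}\frac{\mathbf 1\{s+b\in Q'\}}{\sqrt{1+b}}.$$
Each indicator has mean at most $2M'/i$. The right side therefore has mean at most
$$\sqrt2\,(1+i)^{-1/2}+4M'i^{-1/2}\le8M'(1+i)^{-1/2}.$$
Terms with $i=0$ or $i=\infty$ do not change. Hence $\mathsf E\Psi(Q')\le8M'\Psi(Q)$.

For $j>l$, the set $Q_j$ is independent of the labels $U^l$. It follows that
$$\mathsf E\Psi(Q_l)\le\sum_{j>l}8M^{j-l}\,\mathsf E\Psi(Q_j).$$
Downward induction gives $\mathsf E\Psi(Q_l)\le(9M)^{k-l}\,\mathsf E\Psi(Q_k)$. In particular, $\mathsf E|Q_0|\le2T^{1/8}\sqrt{TJ}\le3T^{7/8}$.

**Total error.** The $t_i$ are independent of $\hat u^k$, the $r_c$ are 1-Lipschitz, and $\|Y(\vec1)\|\le C\sqrt n$. So the first term of the estimator recovers the mean outcome under global treatment with root mean squared error at most $\rho^k+C/\sqrt J$.

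By Lemma 1(3), the observed mean differs from the mean under global control by at most $C\sqrt{|Q_0|/T}$. The total error is therefore at most $\rho^k+CT^{-1/16}$. Finally, $\rho^k\le2T^{-\gamma}$ and $\gamma<1/16$. ∎

## 5 DN with Replay

For weak treatments, replay also helps under the plain Bernoulli design. Let $\Phi(z)=\sum_cY_c(z)$. If every cell is regarded as a neighbor of every other, DN becomes $\frac2n\sum_c\sigma_c\Phi(z)$. This has no truncation bias, but its variance can be of order $n$.

Let $\Phi^{-c}(z)$ be the total outcome in a replay where the pair $(h_c,r_c)$ is replaced by $(0,0)$ and all other cells keep their logged responses. Define
$$\widehat{\rm ATE}_{\rm DN\text{-}R}=\frac2n\sum_c\sigma_c\big(\Phi(z)-\Phi^{-c}(z)\big).$$
Since $\Phi^{-c}$ does not depend on $z_c$, this has the same expectation as untruncated DN.

The analysis needs a bound on $S$ in $\ell^4$. We use two theorems of Blunck. Let $A$ be a nonnegative matrix on a countable set, contractive on $\ell^1$ and $\ell^\infty$, with $\sup_i i\|(I-A)A^{i-1}\|_{2\to2}<\infty$. Then this supremum is also finite on $\ell^4$ [18], and convolution with the kernel $(I-A)A^{i-1}$ is bounded on $\ell^4(\mathbb N;\ell^4)$ [19].

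Our matrices satisfy the hypothesis with supremum at most one, and so does any countable direct sum of them. Hence there is an absolute constant $\Gamma\ge1$ such that, for all $P$ and $T$,
$$\|S\|_{4\to4}=\|S^\top\|_{4\to4}\le\Gamma. \tag{5}$$
The equality follows by reversing time.

**Assumption 2 (Smooth responses).** We have $\kappa<1/\Gamma$. The functions $h_c(a,\cdot)$ and $r_c(a,\cdot)$ have 1-Lipschitz derivatives. The differences $h_c(1,\cdot)-h_c(0,\cdot)$ and $r_c(1,\cdot)-r_c(0,\cdot)$ are $\delta$-Lipschitz.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, replay logs are available, and the $z_c$ are independent fair coins. For every $N$, $T$ and symmetric stochastic $P$,*
$$\mathsf E\big(\widehat{\rm ATE}_{\rm DN\text{-}R}-{\rm ATE}\big)^2\le C\Big(\delta^4+\frac1n\Big).$$

The proof, in Appendix A.3, controls the shadow prices of supply on average over cells. This replaces the bound on the degree used in [1].

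**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\delta\le n^{-1/4}$. With replay logs, the minimax mean squared error is of order $\min\{\delta^2,1/n\}$ for every symmetric stochastic $P$. With ordinary logs on the torus, it is at least $c_0\min\{\delta^2,1/m\}$.*

*Proof.* The upper bound follows from Theorem 3 or from reporting zero. The hard instances in Section 3.4 satisfy Assumption 2. The instances (3) work on any network, and replay reveals nothing further about them. ∎

## References

[1] T. Peng, N. Ye and A. Zheng. Differences-in-Neighbors for network interference in experiments. arXiv:2503.02271, 2025.

[2] S. Jia, N. Kallus and C. L. Yu. Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574, 2023.

[3] J. Ugander, B. Karrer, L. Backstrom and J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. *KDD*, 2013.

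[4] M. P. Leung. Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50(5), 2022.

[5] I. Bojinov, D. Simchi-Levi and J. Zhao. Design and analysis of switchback experiments. *Management Science* 69(7), 2023.

[6] Y. Hu and S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.

[7] V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[8] V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[9] A. Delarue and I. Lobel. Minimax-optimal static estimators under interference. arXiv:2611.02048, 2026.

[10] V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.

[11] S. Wager and K. Xu. Experimenting in equilibrium. *Management Science* 67(11), 2021.

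[12] E. Munro, X. Kuang and S. Wager. Treatment effects in market equilibrium. arXiv:2109.11647, 2021.

[13] I. Bright, A. Delarue and I. Lobel. Reducing marketplace interference bias via shadow prices. *Management Science* 71(8), 2025.

[14] A. Braverman, J. G. Dai, X. Liu and L. Ying. Empty-car routing in ridesharing systems. *Operations Research* 67(5), 2019.

[15] S. Campanato. On the condition of nearness between operators. *Annali di Matematica Pura ed Applicata* 167, 1994.

[16] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications* 2, 2021.

[17] D. H. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems* 4, 2001.

[18] S. Blunck. Analyticity and discrete maximal regularity on $L_p$-spaces. *Journal of Functional Analysis* 183, 2001.

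[19] S. Blunck. Maximal regularity of discrete and continuous time evolution equations. *Studia Mathematica* 146, 2001.

## A Proofs

### A.1 Proof of Lemma 3

Let $\theta$ be the smallest multiple of $2\pi/L$ that is at least $\sqrt{C_1/T}$, where $C_1=C_1(D)$ is chosen below. Then $2\pi/L\le\theta\le(\sqrt{C_1}+2\pi)/\sqrt\tau$. Define
$$f(s)=(\cos s-\tfrac12)_+,\qquad p_x=f(\theta x_1),\qquad g_x=f(\theta x_1+\pi).$$
The character $e^{i\xi\cdot x}$ is an eigenvector of $I-A$ with eigenvalue $\lambda(\xi)=\frac1{2D}\sum_j(1-\cos\xi_j)$.

**The signal.** Since $p$ and $g$ have disjoint supports,
$$\vec1^{\,\top}B\vec1=\sum_t\langle g,(I-A^{t-1})p\rangle=-\sum_t\langle g,A^{t-1}p\rangle.$$
Every inner product in the last sum is nonnegative.

The Fourier coefficients of $f$ satisfy $f_0>0$ and $|f_j|\le C/j^2$ for $j\neq0$. Split the series at $|j|=\pi/\theta$. Below this point, the nonconstant modes have $\lambda\ge c_0\theta^2$, so
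$$\|A^tp-f_0\|_\infty\le Ce^{-c_0t\theta^2}+C\theta.$$
The mean of $g$ is likewise within $C\theta$ of $f_0$. Choose first $C_1$ and then $\tau_0$ large. Then $\langle g,A^tp\rangle\ge Nf_0^2/4$ for all $t\ge T/2$, which proves the first claim.

**Removing the short-range part.** Let $\chi_x=e^{i\theta x_1}$ and $k=D+3$. If $g_xp_{x'}\ne0$, then ${\rm Re}\,\chi_x\le-\frac12$ and ${\rm Re}\,\chi_{x'}\ge\frac12$. Therefore
$$(\chi_{x'}-\chi_x)^{-k}=\int_0^\infty\frac{s^{k-1}}{(k-1)!}\,e^{s\chi_x}e^{-s\chi_{x'}}\,ds.$$
Let $S'$ have entries $S_{cc'}\,(1-e^{i\theta(x_1-x_1')})^k$, where $x$ and $x'$ are the zones of $c$ and $c'$. Then
$$B=\int_0^\infty\frac{s^{k-1}}{(k-1)!}\,{\rm diag}(ge^{s\chi})\;S'\;{\rm diag}(\chi^kpe^{-s\chi})\,ds.$$
Each diagonal factor has operator norm at most $e^{-s/2}$. Hence $\|B\|_*\le\|S'\|_*$.

**Counting frequencies.** The matrix $S$ is the restriction to $T$ periods of a convolution with symbol
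$$\hat S(\xi,\omega)=\frac{\lambda(\xi)}{e^{i\omega}-1+\lambda(\xi)}.$$
The symbol $\hat S'$ is its $k$th finite difference in $\xi_1$ with step $\theta$. Fourier inversion expresses $S'$ as an integral of rank-one matrices, and gives
$$\|S'\|_*\le T\sum_\xi\int_{-\pi}^{\pi}|\hat S'(\xi,\omega)|\,\frac{d\omega}{2\pi}, \tag{6}$$
where the sum runs over the $N$ frequencies of the torus.

Put $\varrho=|\xi|+\sqrt{|\omega|}$, with $|\xi|$ measured modulo $2\pi$. Then
$$|e^{i\omega}-1+\lambda|^2=\lambda^2+2(1-\lambda)(1-\cos\omega)\ge c_0\varrho^4.$$
Also $|\partial_{\xi_1}^j\lambda|\le C\varrho^{2-j}$ for $0\le j\le k$. The quotient rule gives $|\partial_{\xi_1}^k\hat S|\le C\varrho^{-k}$. Use this bound when $\varrho\ge2k\theta$, and $|\hat S|\le1$ otherwise. This yields
$$|\hat S'|\le C\min\{1,(\theta/\varrho)^k\}.$$

For $s\ge\theta\ge2\pi/L$, the set $\{\varrho\le s\}$ has measure at most $CNs^{D+2}$, with counting measure in $\xi$ and Lebesgue measure in $\omega$. Since $k>D+2$, summing (6) over dyadic ranges of $\varrho$ gives $\|S'\|_*\le Cn\theta^{D+2}\le Cm$. ∎

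### A.2 The upper bound in Theorem 1

Reporting zero has squared error at most $C\delta^2$. For the other bound, fix a cell $c=(x,t)$ and two assignments, and let $v=u(z)-u(z')$. We give two *guard regions* such that $|v_c|\le Cn^{-1/2}$ whenever $z=z'$ on either one.

**A temporal guard.** Let $\lambda_*\ge c_0/L^2$ be the smallest positive eigenvalue of $I-A$, and put $\mu=(1-\kappa)\lambda_*/2$. For $\lambda\ge\lambda_*$, the kernel $\lambda(1-\lambda)^{i-1}e^{\mu i}$ has mass at most $\lambda/(\lambda-\mu)\le2/(1+\kappa)$. For $\lambda=0$ it vanishes.

Since $2\kappa/(1+\kappa)<1$, the proof of Lemma 1(3) applies with weights $e^{\mu(s-t)}$ on the periods $s\le t$. If $z=z'$ throughout the periods $(t-b,t]$, it gives $|v_c|\le C\sqrt n\,e^{-\mu b}$. We take $b=\lceil\mu^{-1}\log n\rceil$.

**A spatial guard.** In cell $e$, write the difference in departures as $a_ev_e+\eta_e$. Here $a_e\in[0,1]$ is a secant slope and $|\eta_e|\le\frac12\mathbf 1\{z_e\ne z_e'\}$. By (1),
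$$v_{s+1}=\big(I-(I-P)\,{\rm diag}(a_s)\big)v_s-(I-P)\eta_s.$$
The first term transports mass by a walk that jumps to a uniform neighbor with probability $a_e$. Lifted to $\mathbb Z^D$, each coordinate of this walk is a martingale with steps bounded by one.

Suppose that $z=z'$ at all times within distance $R$ of $x$. Then the source terms are bounded by one and lie at distance at least $R$ from $x$. Azuma's inequality gives $|v_c|\le2n\,e^{-R^2/(2T)}$. We take $R=\lceil\sqrt{3T\log n}\rceil$.

**The designs.** If $T\ge L^2$, cluster the periods into city-wide blocks of length $b$, and use the temporal guard. Otherwise, cluster the zones into boxes with sides in $[R,2R)$ for the whole horizon, and use the spatial guard. If $b>T$ in the first case, or $R>L$ in the second, reporting zero already gives the bound.

Assign the clusters by fair coins. Let $E_c^a$ be the event that the entire guard region of $c$ receives arm $a$. Each region meets at most $3^D$ clusters, so $\Pr(E_c^a)\ge c_0$. Consider the estimator
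$$\frac1n\sum_cY_c\Big(\frac{\mathbf 1_{E_c^1}}{\Pr(E_c^1)}-\frac{\mathbf 1_{E_c^0}}{\Pr(E_c^0)}\Big).$$
Replacing $Y_c$ on $E_c^a$ by $Y_c(a\vec1)$ changes it by at most $Cn^{-1/2}$ and makes it unbiased.

After this replacement, each summand is independent of all but $CV$ others, where $V$ is the largest number of cells in a cluster. By Lemma 1(3), the variance is at most $CV/n$. This is at most $CL^2\log n/T$ in the first case and $C(T\log n)^{D/2}/N$ in the second. ∎

### A.3 Proof of Theorem 3

A *configuration* gives each cell one of three response pairs $(h_c,r_c)$: its treated pair, its control pair, or $(0,0)$. Given a configuration with supply $u$, define the shadow prices $q$ by
$$q=S^\top\big(r'(u)+h'(u)\,q\big),$$
where products are taken cell by cell. Put $w=1+|q|$. By (5) and $\kappa\Gamma<1$, we have $\|w\|_4\le Cn^{1/4}$. Also define
$$G_c=r_c(1,u_c)-r_c(0,u_c)+q_c\big(h_c(1,u_c)-h_c(0,u_c)\big).$$

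**An expansion.** Mark a second configuration with tildes, and let $v=\tilde u-u$. Since $v=S(\tilde y-y)$, we have $\langle r'+h'q,v\rangle=\langle q,\tilde y-y\rangle$. Add the right side of this identity to $\tilde\Phi-\Phi$ and subtract the left side. Taylor's theorem for the functions $r_c+q_ch_c$ then gives
$$\Big|\tilde\Phi-\Phi-\sum_c\big[(\tilde r_c-r_c)(\tilde u_c)+q_c(\tilde h_c-h_c)(\tilde u_c)\big]\Big|\le\frac12\sum_cw_cv_c^2. \tag{7}$$

Apply (7) to compare an assignment $z$ with $\vec1$ and with $\vec0$. In both cases, (5) gives $\|v\|_4\le C\delta n^{1/4}$. Replacing $\tilde u_c$ by $u_c$ in the bracket costs at most $\delta w_c|v_c|$. By Hölder's inequality, for every $z$,
$$\Big|{\rm ATE}-\frac1n\sum_cG_c\Big|\le C\delta^2. \tag{8}$$

**Changing one cell.** For each $c$ in some set of cells, change only the pair at $c$, so that $h_c$ moves by at most $s$. Let $v^c$ be the resulting change in supply. Then $v_c^c=0$ by causality, and $\|v^c\|\le Cs$.

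Put $V_e=(\sum_c(v_e^c)^2)^{1/2}$. Applying (5) to Gaussian linear combinations shows that it extends, with the same constant, to arrays with values in a Euclidean space. Hence
$$\|V\|_4\le\Gamma\big(\kappa\|V\|_4+sn^{1/4}\big),$$
so $\|V\|_4\le Csn^{1/4}$. Consequently,
$$\sum_c\sum_ew_e^2(v_e^c)^2\le\|w\|_4^2\,\|V\|_4^2\le Cs^2n. \tag{9}$$
By Cauchy–Schwarz, the squared remainder in (7) for cell $c$ is at most $\|v^c\|^2\sum_ew_e^2(v^c_e)^2$. These squared remainders therefore sum to at most $Cs^4n$.

Write $\Delta_c$ for the difference between setting $z_c=1$ and $z_c=0$. Taking $s=\delta$ shows that, in every configuration,
$$\sum_{c}(\Delta_c\Phi-G_c)^2\le C\delta^4n, \tag{10}$$
where the sum omits any cells set to $(0,0)$.

Now let $X_c=\Phi(z)-\Phi^{-c}(z)$. Its leading term in (7) has magnitude at most $|Y_c|+|q_c|$. Taking $s=1$ and using Lemma 1(3) gives
$$\sum_cX_c^2\le Cn. \tag{11}$$

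**Changing two cells.** Let $q^{-c}$ and $G^{-c}$ belong to the configuration with cell $c$ set to $(0,0)$, and let $v^c$ be the corresponding change in supply. Subtracting the two equations for the shadow prices gives
$$\|q^{-c}-q\|^2\le C\Big(w_c^2+\sum_ew_e^2(v_e^c)^2\Big).$$
Moreover,
$$|G_e^{-c}-G_e|\le\delta w_e|v_e^c|+\delta\,|q_e^{-c}-q_e|.$$
By (9) with $s=1$, we obtain $\sum_{c,e}(G_e^{-c}-G_e)^2\le C\delta^2n$.

For $e\ne c$, we have $\Delta_eX_c=\Delta_e\Phi-\Delta_e\Phi^{-c}$. Applying (10) to both configurations yields
$$\sum_{c\ne e}(\Delta_eX_c)^2\le C(\delta^2n+\delta^4n^2). \tag{12}$$

**Mean squared error.** Let $\bar X_c$ be the average of $X_c$ over the two values of $z_c$. Then $X_c=\bar X_c+\frac12\sigma_c\Delta_c\Phi$, so
$$\widehat{\rm ATE}_{\rm DN\text{-}R}=\frac1n\sum_c\Delta_c\Phi+\frac2n\sum_c\sigma_c\bar X_c.$$
By (8) and (10), the first term is always within $C\delta^2$ of the ATE.

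For $c\ne e$, averaging over $z_c$ and $z_e$ gives
$$\mathsf E[\sigma_c\bar X_c\,\sigma_e\bar X_e]=\tfrac14\,\mathsf E[\Delta_e\bar X_c\;\Delta_c\bar X_e].$$
By Cauchy–Schwarz, Jensen's inequality, (11) and (12),
$$\mathsf E\Big(\sum_c\sigma_c\bar X_c\Big)^2\le\sum_c\mathsf EX_c^2+\frac14\sum_{c\ne e}\mathsf E(\Delta_eX_c)^2\le C(n+\delta^4n^2).$$
Dividing by $n^2$ completes the proof. ∎
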